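# Event-based State Estimation: Reset-free Emulation of Any Stable Linear Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents observe a linear discrete-time process with known input and broadcast sporadically over a common bus. Trimpe's emulation theorem bounds the distance between their estimates and that of a centralized observer. It requires either a common Lyapunov function, which forces the plant to be stable, or periodic resets of all estimates. We give a modified scheme that needs neither and transmits only measurements. On a lossless bus with exactly computed gains, it emulates every stable Luenberger observer up to an explicit bound, for bounded disturbances on the agents' estimates and arbitrary plant noise. Under unacknowledged packet loss of any probability below one, and noise with a bounded moment, the error stays bounded in probability. For bounded noise and a lossless bus, we also compare the worst-case packet rate with that of all deterministic schemes that send current measurement samples. As the ratio of tolerated error to noise level grows, the rate is asymptotically minimal for exponentially unstable plants, and of minimal order for all other plants. The price is one Riccati recursion per agent.

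## 1 Introduction

A sensor that can predict what its receivers know may stay silent while their prediction is accurate. For this purpose, every agent runs a copy of the same estimator. Real copies differ, because of initialization, rounding and lost packets. If the plant is unstable, these differences grow precisely while communication is being saved.

Trimpe [1] proposed to emulate a given centralized observer with gain $L$ by such a network. The main result, [1, Thm. 2], bounds the emulation error under bounded disturbances on the copies. It assumes that the matrices $(I-\sum_{\ell\in J}L_\ell C_\ell)A$, for all sets $J$ of sensors, share a quadratic Lyapunov function. This restricts $L$ and, through $J=\emptyset$, excludes every plant that is not stable. The alternative, [1, Thm. 3], has all agents exchange their full estimates periodically and without loss. Neither theorem covers random packet loss or bounds the number of transmissions.

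The hypothesis cannot simply be dropped, since the algorithm of [1] can then diverge (Remark 2). We keep the bus, the measurement messages and the observer to be emulated, and change the local computations. The contributions are:

(i) An explicit emulation bound for every plant and every stable observer, without resets, on a lossless bus with exact gains (Theorem 1).

(ii) Moment bounds under unacknowledged packet loss and rounding of the gains. The admissible order of the moment depends on the loss probability, and is positive for every probability below one (Theorem 2).

(iii) Bounds on the number of packets for every noise sequence and loss pattern (Theorem 3). In the lossless case with bounded noise, we prove asymptotically matching lower bounds for deterministic schemes that send current samples (Theorem 4).

(iv) Extensions to distributed control (Section 6).

### 1.1 Related work

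The closest later result is by Muehlebach and Trimpe [2]. They use a switched Lyapunov function and synthesize $L$ subject to matrix inequalities. Without resets, unstable plants are covered only in closed loop, where $A+BF$ replaces $A$. Sufficiently rare losses are treated as bounded disturbances.

Scheres et al. [3] drive a given nonlinear observer with predicted outputs, but assume identical copies. Petri et al. [4] avoid copies by triggering on held values instead of predictions. Yan et al. [5] implement a Luenberger observer over a graph by exchanging coded internal states. Battistelli et al. [6] trigger on estimates and covariances and transmit both. The guarantees in [5, 6] are in mean square. Garcia and Antsaklis [7] treat mismatched models over a lossy link whose packets carry the state.

Several of our ingredients are known. Kalman filter copies on a bus, with innovation triggers or with variance triggers, are due to Trimpe and D'Andrea [8, 9]. Exponential data weighting [10] and the deterministic reading of a Riccati matrix as an ellipsoid [11] are classical. Theorem 3 adapts the log-determinant argument of online learning, see e.g. [12]. One lower bound in Theorem 4 adapts the volume argument of the data-rate theorem [13].

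The step taken here is to separate a predictor, which keeps the agents consistent, from the observer being emulated. To our knowledge, the resulting guarantees are new.

### 1.2 Notation

Norms are Euclidean or induced, and $\|v\|_\infty=\sup_k\|v(k)\|$. The semidefinite order is $\preceq$, and $\rho(A)$ is the spectral radius. A matrix is stable if its spectral radius is below one. For a row vector $a$ and $Q\succeq0$, let $|a|_Q=(aQa^T)^{1/2}$. The letter $c$ denotes positive constants that may change between occurrences.

## 2 Problem statement

### 2.1 Networked dynamic system

The process is
$$x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y(k)=Cx(k)+w(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^p$. There are $N$ agents. Each scalar channel $y_\ell=C_\ell x+w_\ell$ is measured by one agent $s(\ell)$. An agent may own several channels or none, and no local detectability is assumed.

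At step $k\ge1$, the agents decide simultaneously which channels to broadcast. A *packet* is one pair $(\ell,y_\ell(k))$. Let $J(k)$ be the set of transmitted channels. Agent $i$ receives, within the same step, a subset $J_i(k)\subseteq J(k)$ that includes its own transmissions. Let $\Lambda_i(k)$ be the diagonal indicator matrix of $J_i(k)$. There are no acknowledgments, and a receiver cannot distinguish a loss from silence.

### 2.2 Reference design

With $A_c=(I-LC)A$, the centralized observer is
$$\hat x_c(k)=A_c\hat x_c(k-1)+(I-LC)Bu(k-1)+Ly(k).\tag{2}$$

**Assumption 1.** The input $u$ is known to all agents, and $\|A_c^k\|\le m_c\rho_c^k$ for all $k\ge0$, with $\rho_c\in[0,1)$.

### 2.3 Problem statement

**Problem 1.** Design local triggers and estimates $\hat x_i$ such that $e_i=\hat x_c-\hat x_i$ stays bounded despite differences between the agents. Use few packets, no resets, and no further condition on $A$ or $L$.

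## 3 Event-based state estimation with multiple agents

### 3.1 Architecture

The parameters are innovation thresholds $\delta=(\delta_1,\dots,\delta_p)$ with $\delta_\ell>0$, a variance threshold $\beta\ge1$, and a discount $\eta\in(0,\frac12]$. Put $\alpha=1/(1-\eta)$. We take $\eta$ so small that $\sqrt\alpha\rho_c<1$, and that $\sqrt\alpha|\lambda|<1$ for every eigenvalue $\lambda$ of $A$ with $|\lambda|<1$. Define
$$\mu(b)=1+\alpha\|A\|^2\left(\frac{m_c\big(\|I-LC\|+\|L\|\sqrt{pb}\big)}{1-\sqrt\alpha\rho_c}\right)^2,\qquad
\bar\beta=\beta+\|C\|^2\mu(\beta),\qquad \gamma=\sqrt{\bar\beta/\eta}.\tag{3}$$

### 3.2 State estimator

Agent $i$ keeps a prediction $\xi_i(k)$ of $x(k)$. Starting from $M_i(1)=I$ and an arbitrary $\xi_i(1)$, it computes
$$P_i(k)=\big(M_i(k)^{-1}+C^T\Lambda_i(k)C\big)^{-1},\qquad K_i(k)=P_i(k)C^T\Lambda_i(k),\tag{4}$$
$$\xi_i(k+1)=A\big[\xi_i(k)+K_i(k)(y(k)-C\xi_i(k))\big]+Bu(k)+d_i'(k),\tag{5}$$
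$$M_i(k+1)=\alpha AP_i(k)A^T+I+\Omega_i(k).\tag{6}$$
It fills in the missing measurements by setting $\tilde y_i=\Lambda_iy+(I-\Lambda_i)C\xi_i$, and feeds the result to the reference observer:
$$\hat x_i(k)=A_c\hat x_i(k-1)+(I-LC)Bu(k-1)+L\tilde y_i(k)+d_i(k).\tag{7}$$

The terms $d_i,d_i',\Omega_i$ model imperfections and are not implemented. As in [1], $d_i$ and $d_i'$ are generic disturbances on the estimates. The matrix $\Omega_i$ models rounding in the Riccati recursion. A symmetric rounding error of norm at most $\varepsilon/2$ is covered by adding $(\varepsilon/2)I$.

**Assumption 2.** For all agents, $\|d_i\|_\infty\le d$, $\|d_i'\|_\infty\le d$, $\|\xi_i(1)-\xi_1(1)\|\le\Delta_0$, and $0\preceq\Omega_i(k)\preceq\varepsilon I$ with $\varepsilon\le1$.

Assumptions 1 and 2 hold throughout Sections 3–5. The agents need not know $d$ or $\Delta_0$. The *nominal case* means that $J_i(k)=J(k)$ for all $i,k$ and that $\varepsilon=0$. It allows arbitrary $d$ and $\Delta_0$, and corresponds to the setting of [1, Thm. 2].

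### 3.3 Event trigger

Agent $i$ first computes a set $V_i(k)$ by a scan that needs no communication. It starts with $Q=M_i(k)$ and an empty set. For $\ell=1,\dots,p$, if $|C_\ell|_Q^2>\beta$, it adds $\ell$ to $V_i(k)$ and replaces $Q$ by $(Q^{-1}+C_\ell^TC_\ell)^{-1}$.

The owner $i=s(\ell)$ transmits $y_\ell(k)$ if and only if at least one of the following holds:

- (T1) $|y_\ell(k)-C_\ell\xi_i(k)|\ge\delta_\ell$;
- (T2) $\ell\in V_i(k)$;
- (T3) $|C_\ell|^2_{M_i(k)}>\bar\beta$.

The scan keeps redundant sensors from firing together. Rule (T3) is a safeguard for steps at which the agents' scans disagree.

### 3.4 Stability analysis

We introduce a fictitious agent $0$ that hears everything and is undisturbed: $J_0=J$, $d_0'=0$, $\Omega_0=0$ and $\xi_0(1)=\xi_1(1)$. Put $D_i=M_i-M_0$ and $z_i=x-\xi_i$.

#### 3.4.1 Riccati matrices

**Lemma 1.** For all $i$ and $k$, we have $I\preceq M_0(k)\preceq M_i(k)$ and $\|M_0(k)\|\le\bar\mu:=\mu(\bar\beta)$. In the nominal case, $M_i=M_0$, $\|M_0(k)\|\le\mu(\beta)$, and (T3) never holds.

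*Proof.* The ordering follows by induction from (4), (6) and $\Lambda_i\preceq\Lambda_0$.

A transmitted channel satisfies $|C_\ell|_{P_0(k)}\le1$, because $P_0^{-1}\succeq C_\ell^TC_\ell$. A silent channel satisfies $|C_\ell|^2_{P_0(k)}\le\bar\beta$, because (T3) fails and $P_0\preceq M_{s(\ell)}$. In the nominal case, all scans agree and $V_i(k)\subseteq J(k)$. Then $P_0(k)\preceq Q$ at every stage of the scan, so a silent channel satisfies $|C_\ell|^2_{P_0(k)}\le\beta$.

Taking the trace gives $\|CP_0(k)C^T\|\le pb$, with $b=\bar\beta$ in general and $b=\beta$ in the nominal case. Set $P_0(0)=0$. For a row vector $a=a(I-LC)+aLC$, the relation $P_0(k)\preceq M_0(k)$ and (6) yield
$$|a|_{P_0(k)}\le\sqrt\alpha\,|aA_c|_{P_0(k-1)}+\big(\|I-LC\|+\|L\|\sqrt{pb}\big)\|a\|.$$
Iterating gives
$$\|P_0(k)\|^{1/2}\le \frac{m_c\big(\|I-LC\|+\|L\|\sqrt{pb}\big)}{1-\sqrt\alpha\rho_c}.$$
Hence $\|M_0(k)\|\le\mu(b)$. The last claim follows from $\|C\|^2\mu(\beta)<\bar\beta$. ∎

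#### 3.4.2 Inter-agent error

The triggers depend on the data, so $M_i$ is not an error covariance. It nevertheless controls the errors on every trajectory. Define vectors of growing dimension by $\omega_i(1)=z_i(1)$ and
$$\omega_i(k+1)=\big(\alpha^{-1/2}\omega_i(k),\ \alpha^{-1/2}w(k),\ v(k)-d_i'(k)\big).$$
They satisfy
$$\|\omega_i(k+1)\|^2=(1-\eta)\big(\|\omega_i(k)\|^2+\|w(k)\|^2\big)+\|v(k)-d_i'(k)\|^2.\tag{8}$$

**Lemma 2.** For every row vector $a$ and all $i,k$,
$$|az_i(k)|\le|a|_{M_i(k)}\|\omega_i(k)\|,\tag{9}$$
$$|a(z_i(k)-z_0(k))|\le|a|_{M_0(k)}\Big(\alpha^{\frac{1-k}2}\Delta_0+\frac d{\sqrt\eta}\Big)+|a|_{D_i(k)}\|\omega_i(k)\|.\tag{10}$$

*Proof.* By (1) and (5),
$$z_i(k+1)=A(I-K_iC)z_i-AK_iw+v-d_i',$$
with the right side evaluated at $k$. Thus $z_i=H_i\omega_i$, where $H_i(1)=I$ and
$$H_i(k+1)=\big[\sqrt\alpha A(I-K_iC)H_i,\ -\sqrt\alpha AK_i,\ I\big].$$

From (4), $I-K_jC=P_jM_j^{-1}$. So every matrix $K$ with $K=K\Lambda_j$ satisfies
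$$(I-KC)M_j(I-K_jC)^T+KK_j^T=(I-KC)P_j+KCP_j=P_j.\tag{11}$$
We apply (11) with $K=K_i$, once for $j=i$ and once for $j=0$. By induction, $H_iH_i^T\preceq M_i$ and $H_iH_0^T=M_0$ for all $i\ge0$. The first relation gives (9). Together they give
$$(H_i-H_0)(H_i-H_0)^T=H_iH_i^T-M_0\preceq D_i.$$

Now $z_i-z_0=H_0(\omega_i-\omega_0)+(H_i-H_0)\omega_i$. The signals $v$ and $w$ cancel in $\omega_i-\omega_0$, so $\|\omega_i(k)-\omega_0(k)\|^2\le\alpha^{1-k}\Delta_0^2+d^2/\eta$. This proves (10). ∎

#### 3.4.3 Difference to centralized estimator

**Theorem 1.** Let Assumptions 1 and 2 hold. In the nominal case, for arbitrary sequences $v$ and $w$,
$$\|e_i\|_\infty\le m_c\|e_i(0)\|+\frac{m_c}{1-\rho_c}\Big(\|L\|\|\delta\|+d+2\sqrt p\,\|L\|\big(\sqrt{\bar\beta}\,\Delta_0+\gamma d\big)\Big)=:e_i^{\max}.\tag{12}$$
The same bound without the terms in $e_i(0)$ and $\Delta_0$ holds for $\limsup_k\|e_i(k)\|$.

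*Proof.* Subtracting (7) from (2) gives
$$e_i(k)=A_ce_i(k-1)+L\big(y(k)-\tilde y_i(k)\big)-d_i(k).\tag{13}$$
The entries of $y-\tilde y_i$ for received channels vanish.

Let $\ell\notin J(k)$. Then (T1) and (T3) fail at agent $s(\ell)$, and in particular $|C_\ell|^2_{M_0(k)}\le\bar\beta$. Applying (10) to the agents $i$ and $s(\ell)$ gives
$$|y_\ell-C_\ell\xi_i|\le\delta_\ell+2\Big(\sqrt{\bar\beta}\,\alpha^{\frac{1-k}2}\Delta_0+\gamma d\Big)+2\|C\|\max_j\|D_j\|^{1/2}\|\omega_j\|.\tag{14}$$
This holds with or without losses. In the nominal case, $D_j=0$. Summing the geometric series in (13) proves both claims. ∎

**Remark 1.** For $d=\Delta_0=0$, (12) is the bound that [1, Thm. 1] obtains for a single ideal link. The estimation error is $x-\hat x_i=(x-\hat x_c)+e_i$, so any bound for the centralized observer transfers to all agents. Where [1, Thm. 2] also applies, we do not claim that our coefficient of $d$ is the smaller one.

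## 4 Event-based state estimation with packet loss

After a loss, the agents use different gains, and no sender knows what a receiver has missed. We show that the receiver recovers from the ordinary traffic on the bus.

### 4.1 Recovery after losses

Split $A$ into a stable block $A_s$ and a block $A_u$ of size $n_u$ whose eigenvalues have modulus at least one. That is, choose real matrices $U,S,U',S'$ such that
$$UA=A_uU,\qquad SA=A_sS,\qquad [\,U'\ \ S'\,]=\begin{bmatrix}U\\ S\end{bmatrix}^{-1}.$$
Since $P_i\preceq M_i$ and $I+\Omega_i\preceq2I$, induction gives
$$SM_i(k)S^T\preceq Y:=2\sum_{j\ge0}\alpha^jA_s^jSS^T(A_s^j)^T.\tag{15}$$
Put $\theta=1-1/\bar\mu$ and $a_0=2+\alpha\|A\|^2$. By (6) and $M_i\succeq I$, we always have $\|M_i(k+1)\|\le a_0\|M_i(k)\|$.

**Lemma 3.** There are an integer $W$ and a constant $c_W$, depending only on the plant and the design parameters, with the following properties. Suppose that agent $i$ misses no packet at steps $t,\dots,k-1$, where $1\le t\le k$. Then:

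(i) $\|D_i(k)\|\le\bar\mu\theta^{k-t}\|D_i(t)\|+\bar\mu^2\varepsilon$.

(ii) If $k=t+W$, then $\|M_i(k)\|\le c_W$, whatever happened before $t$.

*Proof.* (i) Let $G(j)=\sqrt\alpha A(I-K_0(j)C)$. By (11),
$$M_0(j+1)=GM_0G^T+\alpha AK_0K_0^TA^T+I.$$
Lemma 1 therefore gives
$$G(j)M_0(j)G(j)^T\preceq M_0(j+1)-I\preceq\theta M_0(j+1).\tag{16}$$
When $\Lambda_i=\Lambda_0$, optimality of the Kalman gain gives $P_i\preceq(I-K_0C)M_i(I-K_0C)^T+K_0K_0^T$. Hence $D_i(j+1)\preceq GD_iG^T+\varepsilon I$.

Consequently, $D_i(j)\preceq\lambda M_0(j)$ with $\lambda\ge0$ implies $D_i(j+1)\preceq(\theta\lambda+\varepsilon)M_0(j+1)$. Starting from $\lambda=\|D_i(t)\|$ proves (i).

(ii) If $n_u=0$, the claim follows from (15). Otherwise let $\Phi=G(t+W-1)\cdots G(t)$. By (16), $\|\Phi\|^2\le\bar\mu\theta^W$. Also, $(\sqrt\alpha A_u)^{-W}\to0$ as $W\to\infty$. We can thus fix $W$, independently of $t$ and of the trajectory, such that
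$$\Gamma=(\sqrt\alpha A_u)^W-U\Phi U'$$
is invertible with $\|\Gamma^{-1}\|\le1$.

Now regard all realized matrices as constants, and consider the auxiliary model
$$\mathsf x(j+1)=\sqrt\alpha A\mathsf x(j)+\mathsf v(j),\qquad\text{with observations }\ \Lambda_0(j)\big(C\mathsf x(j)+\mathsf w(j)\big),$$
for $t\le j<t+W$. Here $\mathsf x(t)$, $\mathsf v(j)$, $\mathsf w(j)$ are independent and centered, with covariances $M_i(t)$, $I+\Omega_i(j)$, $I$. Equations (4) and (6) are the Kalman recursion of this model. Thus $M_i(t+W)$ is the smallest error covariance of a linear estimate of $\mathsf x(t+W)$ [10]. It suffices to exhibit one estimate with bounded error.

Write $O(1)$ for a random vector whose second moment is bounded in terms of the plant and the design parameters alone. Run the predictor with gains $K_0(j)$ from $\hat{\mathsf x}(t)=0$. Since $\|K_0\|\le\bar\mu\|C\|$,
$$\mathsf x(t+W)-\hat{\mathsf x}(t+W)=\Phi\mathsf x(t)+O(1),\qquad \mathsf x(t+W)=(\sqrt\alpha A)^W\mathsf x(t)+O(1).$$
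By (15), $\mathsf x(t)=U'U\mathsf x(t)+O(1)$. It follows that $U\hat{\mathsf x}(t+W)=\Gamma U\mathsf x(t)+O(1)$. Therefore
$$(\sqrt\alpha A)^WU'\Gamma^{-1}U\hat{\mathsf x}(t+W)=\mathsf x(t+W)+O(1),$$
and the left side is the required estimate. ∎

### 4.2 Difference to centralized estimator

Let $\phi_i(k)=1$ if $J_i(k)\ne J(k)$, and $\phi_i(k)=0$ otherwise.

**Assumption 3.** The initial estimates and the bounds $d,\Delta_0,\varepsilon$ are deterministic. The variables $J(k)$, $J_i(k)$, $\Omega_i(k)$ are adapted to a filtration $(\mathcal F_k)$, and $\mathbb P(\phi_i(k)=1\mid\mathcal F_{k-1})\le q$ for all $i,k$.

Losses may thus be correlated across agents and may depend on the data.

**Theorem 2.** Let $r>0$ and $q_0\in(0,1)$ satisfy
$$a_0^{rW}\big(1-(1-q_0)^W\big)<1.\tag{17}$$
Let Assumptions 1–3 hold with $q\le q_0$. Suppose that the norms of $z_0(1)$, $v(k)$ and $w(k)$ have $2r$-th moments at most $\sigma^{2r}$. Then
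$$\sup_k\,\mathbb E\Big[\big(\|e_i(k)\|-e_i^{\max}\big)_+^r\Big]\le c\,(q+\varepsilon^r)^{1/2}(\sigma+d+\Delta_0)^r,\tag{18}$$
where $c$ is independent of $q,\varepsilon,\sigma,d,\Delta_0$.

*Proof.* For $\vartheta\in[0,1)$ and random variables $Z_j\ge0$,
$$\mathbb E\Big(\sum_{j\ge0}\vartheta^jZ_j\Big)^r\le c\sup_j\mathbb EZ_j^r.\tag{19}$$
This follows from Minkowski's inequality if $r\ge1$, and from subadditivity of $t\mapsto t^r$ if $r<1$.

*Moments of $M_i$.* Fix $k$ and consider the blocks $\{k-(j+1)W,\dots,k-jW-1\}$ for $j\ge0$. Let $\tau$ be the smallest $j$ whose block contains no miss by agent $i$. Times below $1$ count as free of misses. Successive conditioning gives
$$\mathbb P(\tau\ge j)\le\big(1-(1-q_0)^W\big)^j.$$
If block $\tau$ contains only positive times, Lemma 3(ii) gives $\|M_i(k)\|\le c_Wa_0^{\tau W}$. Otherwise $k\le(\tau+1)W$, and $\|M_i(k)\|\le a_0^{(\tau+1)W}$. By (17), $\mathbb E\|M_i(k)\|^r\le c$. Since $M_i(k)$ is $\mathcal F_{k-1}$-measurable,
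$$\mathbb E\big[\phi_i(k)\|M_i(k)\|^r\big]\le cq.\tag{20}$$

*Moments of $D_i$ and $\omega_i$.* Apply Lemma 3(i) from the step after the last miss before $k$. If there is no such miss, apply it from step $1$, where $D_i=0$. In both cases,
$$\|D_i(k)\|\le\bar\mu^2\varepsilon+\bar\mu a_0\sum_{t=1}^{k-1}\theta^{k-1-t}\phi_i(t)\|M_i(t)\|.$$
By (19) and (20), $\mathbb E\|D_i(k)\|^r\le c(q+\varepsilon^r)$. By (8) and (19), $\mathbb E\|\omega_i(k)\|^{2r}\le c(\sigma+d+\Delta_0)^{2r}$.

*Emulation error.* Use (14) for silent channels and (9) for missed ones. This gives
$$\|y(k)-\tilde y_i(k)\|\le\|\delta\|+2\sqrt p\big(\sqrt{\bar\beta}\,\Delta_0+\gamma d\big)+\psi_i(k),$$
where
$$\psi_i=2\sqrt p\,\|C\|\sum_j\|D_j\|^{1/2}\|\omega_j\|+\phi_i\big(\|w\|+\|C\|\|M_i\|^{1/2}\|\omega_i\|\big).$$
By the Cauchy–Schwarz inequality and the moment bounds above, $\mathbb E\psi_i(k)^r$ is bounded by an expression of the form on the right of (18). Finally, (13) gives
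$$\big(\|e_i(k)\|-e_i^{\max}\big)_+\le m_c\|L\|\sum_{t=1}^k\rho_c^{k-t}\psi_i(t),$$
and (19) completes the proof. ∎

For every $q_0<1$, condition (17) holds for all small $r$. So if the noise has any uniformly bounded moment, $e_i(k)$ is bounded in probability, uniformly in $k$. For every $r$, the condition holds for small $q_0$, and the excess over (12) vanishes as $q,\varepsilon\to0$.

We do not claim that (17) is sharp, but some such restriction is necessary. Suppose that whole steps are lost independently with probability $q>\rho(A)^{-2}$, and that the noise is nondegenerate Gaussian. Then even the Kalman filter with periodic transmission has unbounded mean-square error [14].

## 5 Communication rate

Let $h=\sum_{|\lambda|>1}\log|\lambda|$, summed over the eigenvalues of $A$ with multiplicity. Let $\nu$ be the size of the largest Jordan block with an eigenvalue on the unit circle, with $\nu=0$ if there is none.

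### 5.1 Number of packets

Define
$$X=2\sum_{j\ge1}\alpha^{-j}A_u^{-j}UU^T(A_u^{-j})^T,\qquad b_s=\max_\ell|C_\ell S'|_Y,\qquad\chi=\max_\ell|C_\ell U'|_X^2,$$
$$\Theta=\frac{(\sqrt\beta-b_s)^2}{(1+b_s)^2+\chi},\qquad R_V=\frac{2h+n_u\log\alpha}{\log\Theta}.$$
Quantities belonging to an empty block are zero.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $\sqrt\beta>b_s$ and $\Theta>1$. On every trajectory, the following holds for steps $1,\dots,T$.

(i) At most $pR_VT$ packets satisfy (T2) or (T3). In the nominal case, at most $R_VT$ do.

(ii) The number of other packets on channel $\ell$, with owner $i$, is at most
$$\frac{4\gamma^2}{\delta_\ell^2}\Big(\|z_i(1)\|^2+\sum_{k=1}^T\big(\|w(k)\|^2+\|v(k)-d_i'(k)\|^2\big)\Big).$$
There are none if $\|z_i(1)\|$, $\|v\|_\infty$, $\|w\|_\infty$ and $d$ are at most $\sigma$, and $\delta_\ell\ge4\gamma\sigma$.

*Proof.* (i) If $n_u=0$, then (15) gives $|C_\ell|_{M_i}\le b_s<\sqrt\beta$, so there are no such packets. Otherwise $X\succ0$, and we set
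$$\Psi(Q)=\log\det(UQU^T+X)-\log\det X.$$
This function is nonnegative and monotone on $Q\succeq0$. Since $\alpha A_uXA_u^T=X+2UU^T$, equation (6) gives
$$UM_i(k+1)U^T+X\preceq\alpha A_u\big(UP_i(k)U^T+X\big)A_u^T.$$
Hence, for $k\ge0$ and with $P_i(0)=0$,
$$\Psi(M_i(k+1))\le\Psi(P_i(k))+2h+n_u\log\alpha.\tag{21}$$

Next let $0\prec Q\preceq M_i(k)$ with $|C_\ell|_Q^2>\beta$, and let $Q^+=(Q^{-1}+C_\ell^TC_\ell)^{-1}$. Write $C_\ell=aU+C_\ell S'S$ with $a=C_\ell U'$. By (15) and $|C_\ell|_{Q^+}\le1$,
$$|aU|_Q\ge\sqrt\beta-b_s,\qquad|aU|_{Q^+}\le1+b_s.$$
Put $Z=UQU^T+X$ and $Z^+=UQ^+U^T+X$. Then $Z\succeq Z^+\succ0$ and $|a|_Z^2\ge\Theta|a|_{Z^+}^2$, with $a\ne0$. So all eigenvalues of $(Z^+)^{-1}Z$ are at least $1$, and one is at least $\Theta$. Therefore
$$\Psi(Q^+)\le\Psi(Q)-\log\Theta.\tag{22}$$

In the nominal case, (T3) never holds and every update of the scan is carried out. Thus $\Psi(P_i(k))\le\Psi(M_i(k))-|V_i(k)|\log\Theta$. Summing over $k$ with (21) and $\Psi\ge0$ gives the bound $R_VT$.

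In general, consider a step at which a channel of agent $i$ satisfies (T2) or (T3). That channel lies in $J_i(k)$, and (22) applies with $Q=M_i(k)$. So each agent has at most $R_VT$ such steps. Multiplying by its number of channels and summing over the agents gives $pR_VT$.

(ii) Such a packet satisfies (T1) but not (T3). By (9),
$$\delta_\ell\le\|w(k)\|+\sqrt{\bar\beta}\,\|\omega_i(k)\|.\tag{23}$$
Their number is therefore at most $2\delta_\ell^{-2}\sum_{k=1}^T(\|w(k)\|^2+\bar\beta\|\omega_i(k)\|^2)$. By (8), $\eta\sum_{k=1}^T\|\omega_i(k)\|^2$ is at most the bracket in the statement. Since $\gamma\ge1$, the count follows.

Under the uniform bounds, (8) gives $\|\omega_i\|^2\le5\sigma^2/\eta$. The right side of (23) is then at most $(1+\sqrt5)\gamma\sigma<\delta_\ell$. ∎

### 5.2 Optimality

Let $\mathcal W_\sigma$ be the set of trajectories with $u=0$, $x(0)=\hat x_c(0)=0$ and $\|v\|_\infty,\|w\|_\infty\le\sigma$.

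A *sample-based scheme* selects $J(k)$ by any deterministic causal rule, which may use all measurements. It delivers the packets $(\ell,y_\ell(k))$, $\ell\in J(k)$, without loss. Its estimate $\hat x(k)$ is an arbitrary undisturbed function of the transcript up to time $k$, including the timing. Its rate is
$$\limsup_{T\to\infty}\ \sup_{\mathcal W_\sigma}\ \frac1T\sum_{k=1}^T|J(k)|.$$
Let $R^*$ be the infimum of the rates of schemes that achieve $\|\hat x_c-\hat x\|_\infty\le E$ on $\mathcal W_\sigma$.

**Theorem 4.** Fix $A,C,L$ with $A_c$ stable, and let $\kappa=E/\sigma\to\infty$. Consider the nominal case with $d\le\sigma$ and $\hat x_i(0)=\hat x_c(0)=\xi_i(1)=0$. For large $\kappa$, the parameters can be chosen such that $\|e_i\|_\infty\le E$ for arbitrary $v,w$, and such that the worst-case rate $R$ on $\mathcal W_\sigma$ satisfies:

(i) $R=R^*=0$ if $A$ is stable.

(ii) $R$ and $R^*$ are both of exact order $\kappa^{-1/\nu}$ if $\rho(A)=1$.

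(iii) $R$ and $R^*$ are both $(1+o(1))\,h/\log\kappa$ if $\rho(A)>1$.

*Proof. Upper bounds.* Fix an admissible discount $\eta_0$. Uniformly in $\eta\le\eta_0$ and $\beta\ge1$, we have $\bar\beta\le c\beta$ and $b_s\le c$. If $\nu=0$, then $\chi\le c$. If $\nu\ge1$, then $\|A_u^{-j}\|\le cj^{\nu-1}$, and so $\chi\le c\eta^{1-2\nu}$.

Take $\delta_\ell=4\gamma\sigma$. Theorem 1 gives $\|e_i\|_\infty\le c_1\sigma\sqrt{\beta/\eta}$ for a constant $c_1$. This equals $E$ for $\beta=\eta\kappa^2/c_1^2$. On $\mathcal W_\sigma$ we have $z_i(1)=v(0)$, so Theorem 3 gives $R\le R_V$. Its hypotheses hold for large $\kappa$ under the following choices.

- In case (i), take $\eta=\eta_0$. Then $R_V=0$.
- In case (ii), take $\eta=c_2\kappa^{-1/\nu}$, so that $\beta=c_2^{2\nu}\eta^{1-2\nu}/c_1^2$. For a large constant $c_2$ we get $\log\Theta\ge1$, and hence $R_V\le n\log\alpha\le2n\eta$.
- In case (iii), take $\eta=1/\log\kappa$. Then $\log\Theta=2\log\kappa-O(\log\log\kappa)$ and $\log\alpha\to0$.

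With $d=0$, our scheme is sample-based. Hence $R^*\le R$.

*Lower bounds.* On $\mathcal W_\sigma$, stability of $A_c$ gives $\|x-\hat x_c\|_\infty\le c\sigma$. For large $\kappa$, every admissible scheme therefore satisfies $\|x-\hat x\|_\infty\le2E$.

In case (ii), the real Jordan form provides a unit row vector $a$ with $\|aA^j\|\ge c(j+1)^{\nu-1}$ for all $j\ge0$. Let $w=0$. Given the trajectory up to time $t$, consider the two continuations
$$v(t+T_0-1-j)=\pm\sigma\,(aA^j)^T/\|aA^j\|,\qquad0\le j<T_0,$$
each with one sign throughout. Their values of $ax(t+T_0)$ differ by at least $c\sigma T_0^\nu$. This exceeds $4E$ for some $T_0=O(\kappa^{1/\nu})$. The two transcripts must then differ, so one continuation causes a packet in steps $t+1,\dots,t+T_0$. Choosing it and repeating gives $R^*\ge1/T_0$.

In case (iii), let $v(0)$ range over the ball of radius $\sigma$ in the invariant subspace of the eigenvalues with $|\lambda|>1$. Let $v(k)=0$ afterwards. Choose $w(k)$ to round $Cx(k)$ to the grid $(2\sigma/\sqrt p)\mathbb Z^p$. The possible states $x(T)$ fill a set whose volume in that subspace is $\mathrm e^{h(T-1)}$ times that of the ball. Each transcript accounts for at most a ball of radius $2E$. So there are at least $\mathrm e^{h(T-1)}(2\kappa)^{-n}$ transcripts.

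On the other hand, $y_\ell(k)$ lies within $cE$ of $C_\ell A\hat x(k-1)$. Given the earlier transcript, a packet on channel $\ell$ therefore has at most $c\kappa$ possible values. For $0<R'\le p$, the number of transcripts with at most $R'T$ packets is at most
$$\sum_{j\le R'T}\binom{pT}{j}(c\kappa)^j\le\Big(\frac{\mathrm e\,p\,c\kappa}{R'}\Big)^{R'T}.$$
Letting $T\to\infty$ gives $h\le R'\log(\mathrm e\,p\,c\kappa/R')$ for every $R'\in(R^*,p]$. Let $R'\downarrow R^*$. Since $R^*\to0$ by the upper bound, we obtain $R^*\log\kappa\ge h-o(1)$. ∎

For exponentially unstable plants, local decisions and robustness to disturbed copies thus cost nothing to first order.

**Remark 2.** Let $\rho(A)>1$, and run the algorithm of [1] with $x=0$, no noise and zero initial estimates. Apply a single disturbance $d_i(1)$ of norm $\sigma$ to an agent without sensors. No trigger fires, and that agent's estimate is $A^{k-1}d_i(1)$ until the first reset. Without resets, it can therefore diverge.

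With reset period $T_r$, accuracy $E$ requires $\rho(A)^{T_r-2}\le\kappa$. Each reset in [1] sends $Nn$ numbers, and $n\log\rho(A)\ge h$. So the resets alone send asymptotically at least $N$ times as many numbers as the entire scheme of Theorem 4.

## 6 Distributed control

Let $A_F=A+BF$ be stable, and let agent $i$ apply $u_i=F_i\hat x_i$, with $Bu=\sum_iB_iu_i$.

### 6.1 Closed-loop stability analysis

**Corollary 1.** Let the inputs be exchanged without loss, either at every step or whenever they have changed by a fixed threshold. In the nominal case with bounded $v,w$, the state $x$ is bounded. Under the noise and loss hypotheses of Theorem 2, and if $\mathbb E\|x(0)\|^r<\infty$, we have $\sup_k\mathbb E\|x(k)\|^r<\infty$.

*Proof.* Using the last transmitted inputs in (5) and (7) adds bounded terms to $d_i'$ and $d_i$, so Theorems 1 and 2 apply. With $\epsilon_c=x-\hat x_c$,
$$\epsilon_c(k)=A_c\epsilon_c(k-1)+(I-LC)v(k-1)-Lw(k),$$
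$$x(k+1)=A_Fx(k)-\sum_iB_iF_i\big(\epsilon_c(k)+e_i(k)\big)+v(k).$$
Both recursions are stable. The claims follow, using (19) for the moments. ∎

### 6.2 Operation without input exchange

The design in [2] avoids exchanging inputs by letting agent $i$ use $F\hat x_i$ in place of $u$, subject to matrix inequalities on $L$. On a lossless bus, those inequalities become unnecessary if packets carry innovations, as in predictive coding (cf. [15]). This gives a simpler variant for the closed loop, for which we make no claim about rate or losses.

**Proposition 1.** Let $A_c$ and $A_F$ be stable, let the bus be lossless, and let the $d_i$ be bounded. Let agent $s(\ell)$ broadcast $\zeta_\ell(k)=y_\ell(k)-C_\ell A_F\hat x_{s(\ell)}(k-1)$ exactly when $|\zeta_\ell(k)|\ge\delta_\ell$. With $L_\ell$ the columns of $L$, let
$$\hat x_i(k)=A_F\hat x_i(k-1)+\sum_{\ell\in J(k)}L_\ell\zeta_\ell(k)+d_i(k).$$
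Then $e_i$ is bounded for arbitrary $v,w$, and $x$ is bounded for bounded $v,w$.

*Proof.* The differences $e_{ji}=\hat x_j-\hat x_i$ satisfy $e_{ji}(k)=A_Fe_{ji}(k-1)+d_j(k)-d_i(k)$, so they are bounded. Subtracting the update from (2) gives
$$\begin{aligned}e_i(k)={}&A_ce_i(k-1)+(I-LC)\sum_jB_jF_je_{ji}(k-1)\\&+\sum_{\ell=1}^pL_\ell C_\ell A_Fe_{s(\ell)i}(k-1)+\sum_{\ell\notin J(k)}L_\ell\zeta_\ell(k)-d_i(k).\end{aligned}$$
All input terms are bounded, and hence so is $e_i$. The claim on $x$ follows as in Corollary 1. ∎

## 7 Example

The saving is visible already for a scalar plant with undisturbed copies. Let $A=1.1$, $C=1$ and $L=1-1.1^{-2}$. Consider the nominal case on $\mathcal W_\sigma$, with $d=0$ and zero initial estimates. For equal $\delta$, the algorithm of [1] and that of Section 3 have the same guaranteed emulation bound.

For the algorithm of [1], let $v(0)=\sigma$ be the only disturbance. The prediction error is multiplied by $1.1$ after a silent step and divided by $1.1$ after a transmission. It eventually alternates around $\delta$. The rate is therefore $1/2$, however large $\delta$ is.

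For the present scheme, take $\eta=0.032$ and $\beta=100$, so that $\alpha A^2=1.25$. At $j$ steps after a transmission, $M<4(1.25^{j+1}-1)$, which is below $100$ for $j\le13$. While $M\le100$, equations (8) and (9) bound the innovation by $\sigma+10\sqrt{2/\eta}\,\sigma<81\sigma$. For $\delta\ge81\sigma$, the rate is thus at most $1/14$ on all of $\mathcal W_\sigma$.

## 8 Concluding remarks

In [1], the gain $L$ has two tasks: it defines the estimate, and it must keep the agents' copies together. Giving the second task to a separate predictor removes the common Lyapunov condition and the resets. It also yields guarantees under packet loss and bounds on the communication.

Each agent pays for this with a Riccati recursion and a second state vector. The sharp relation between loss probability and moment order is not determined here, nor is the optimal rate on a lossy bus.
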